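# Limits to instrument-based inference on full treatment effects with movers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under monotone treatment response and a double exclusion restriction, the Wald estimand bounds the local average full treatment effect (LAFTE) from below. We determine how large a sample must be to do without double exclusion. The treatment has $T$ parts, the instrument is binary and monotone, the outcome is binary, and the reduced form is at least $1/T$. With $n\ge T^4$ observations per arm, the best uniformly valid lower confidence bound falls short of the sharp bound by a worst-case factor of $(3T-\log_2 n)/2$, truncated to $[1,T]$, up to an additive $O(\log T)$. Reaching the sharp bound thus takes $8^T$ observations up to polynomial factors, the cube of the number of treatment histories. This many can be needed even when the distribution of the data implies double exclusion and point-identifies the LAFTE. In populations without movers, the threshold is $2^T$.

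## 1 Introduction

This paper determines how many observations are needed to bound the LAFTE when movers are left unrestricted. The LAFTE, introduced by Nibbering and Oosterveen (2023), compares all parts of a treatment with none of them, among individuals whose enrollment responds to an instrument. Movers are those who respond in some parts only.

Nibbering and Oosterveen, henceforth NO, study two parts and suggest extending the analysis to more. If there are no movers, the Wald estimand equals the LAFTE (their Corollary 1). Their double exclusion restriction lets the instrument affect later enrollment only through enrollment in the first part. With monotone treatment response, it makes the Wald estimand a lower bound (their Theorem 1). Without either restriction on movers, one can still divide the reduced form by the sum of the first stages (their Corollary 4). With $T$ parts, this last bound can be $T$ times smaller than the Wald estimand.

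A natural improvement is to let the data do the work of the restrictions. The distribution of entire treatment histories limits which movers can exist, and it sometimes rules out every violation of double exclusion. We ask how much of this information a sample can deliver.

We keep the instrumental variable (IV) assumptions and monotone treatment response, and take the outcome to be binary. A lower confidence bound must be valid whichever movers are present. Its loss factor is the worst-case ratio of the sharp bound to the reported bound, over populations with a reduced form of at least $1/T$. Table 1 summarizes our results.

**Table 1: The smallest attainable loss factor**

| Worst case taken over | Loss factor | Observations needed to reach the sharp bound |
|---|---|---|
| All populations, or those satisfying double exclusion | $(3T-\log n)/2$ | $8^T$ |
| Populations without movers | $T-\log n$, within a factor of two | $2^T$ |

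*Notes:* $\log$ has base two and $n\ge T^4$. Loss factors are truncated to $[1,T]$ and hold up to an additive $O(\log T)$. Sample sizes hold up to factors polynomial in $T$.

The first row has two implications. With at most $2^T$ observations, no method improves on the worst-case loss of the sum of first stages by more than a factor $1+o(1)$. Moreover, the sharp bound stays out of reach long after the distribution of the data is accurately estimated. There are populations with a first stage of about $1/4$, whose observable distribution implies double exclusion and a LAFTE of one, in which nearly $8^T$ observations certify essentially no more than the intention to treat. A researcher who assumes double exclusion needs only two sample means per arm.

These are worst-case results for large $T$. The hard populations use many distinct histories, and the polynomial factors in our proofs are large. Section 5 therefore gives a separate example with 24 parts and explicit constants.

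Our analysis connects three literatures. First, identification with multi-part treatments builds on Imbens and Angrist (1994) and Angrist and Imbens (1995). Ferman and Tecchio (2025) study dynamic effects with one static instrument. Following Balke and Pearl (1997), Kwon and Roth (2026) characterize feasible compliance types by linear constraints, including under elementwise monotonicity. Our Lemma 1 is a routine use of that approach. It serves as a benchmark and is not a contribution.

Second, Fang et al. (2023) and Budanova and Mbakop (2026) develop inference for linear programs. Voronin (2025) shows that uniformly consistent estimation can fail when the constraint matrix is estimated. Boushehrian et al. (2026) show that sharp IV bounds can require exponentially many terms. Our constraint matrix is known, and our limits concern observations and allow unlimited computation. We know of no earlier matching upper and lower bounds on the sharpness that a sample can deliver in this model.

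Third, our lower bounds use moment-matching priors, as developed for the absolute value by Lepski et al. (1999), Cai and Low (2011) and Jiao et al. (2018), and for support size by Wu and Yang (2019). Our upper bounds use the chain duality of Greene and Kleitman (1976), the container idea of Kleitman and Winston (1982), and a packing argument related to Frankl (1982). The new ingredients are a construction that amplifies an undetectable change in the data exponentially, and an inequality showing that no construction amplifies it much more.

Section 2 sets up the model. Section 3 gives the impossibility results and Section 4 the matching confidence bound. Section 5 presents the example and Section 6 concludes.

## 2 Full treatment effects with many parts

### 2.1 Model and notation

A treatment history is a set $d\subseteq[T]=\{1,\dots,T\}$ of parts received. The instrument is $Z\in\{0,1\}$, the potential histories are $D(0)$ and $D(1)$, and the potential outcomes are $Y(z,d)$. Let $D_1$ indicate that part 1 belongs to the observed history $D$. Write $\Delta\mathbb E[V|Z]=\mathbb E[V|Z=1]-\mathbb E[V|Z=0]$. The reduced form and the first stage are $\rho=\Delta\mathbb E[Y|Z]$ and $\pi=\Delta\mathbb E[D_1|Z]$.

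**Assumption 1 (Instrumental variable assumptions).**
1. (Independence) The potential histories and outcomes are jointly independent of $Z$.
2. (Relevance) $\pi>0$.
3. (Monotonicity) $D(0)\subseteq D(1)$.
4. (Exclusion) $Y(z,d)=Y(d)$ for all $z,d$.

The compliers are $C=\{D(0)\ne D(1)\}$, and the LAFTE is
$$\theta=\mathbb E[Y([T])-Y(\emptyset)\mid C].$$

**Assumption 2 (Binary outcome and monotone treatment response).** $Y(d)\in\{0,1\}$, and both $\mathbb E[Y([T])-Y(D(1))|C]$ and $\mathbb E[Y(D(0))-Y(\emptyset)|C]$ are nonnegative.

This pools the response conditions of NO across complier types. A *population* is a joint distribution of the potential variables that satisfies Assumptions 1 and 2. It satisfies *double exclusion* if every complier adds part 1, so that $\mathbb P[C]=\pi$. It has *no movers* if every complier has $D(0)=\emptyset$ and $D(1)=[T]$.

### 2.2 The benchmark

A *cell* is a pair $x=(d,y)$. Write $x\prec x'$ if $d\subsetneq d'$, and $x\preceq x'$ if $x\prec x'$ or $x=x'$. Let $p=(p_0,p_1)$ be the distributions of the observed cell in the two arms. A *coupling* is a probability distribution $\gamma$ on pairs $x\preceq x'$. Let $c(\gamma)$ be its mass on pairs $x\prec x'$, and let $\bar c(p)$ be the maximum of $c(\gamma)$ over couplings with marginals $p$.

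A chain is a family of nested histories, and an antichain is a family in which no member contains another. For a family $H$, let $h_H(d)$ be the size of the largest chain in $H$ consisting of proper subsets of $d$. Define
$$U_H=\Delta\mathbb E[h_H(D)|Z]+\mathbb P[D\notin H|Z=0].$$
If $H$ contains every history, $U_H$ is the sum of the $T$ first stages, which we denote by $\Pi$.

**Lemma 1 (Sharp lower bound).** *In every population, $\rho\le\mathbb P[C]\le\bar c(p)\le U_H$ for all $H$, and $\theta\ge\rho/\mathbb P[C]$. Every coupling $\gamma$ whose marginals satisfy $\pi>0$ is generated by a population with $\theta=\rho/c(\gamma)$. Hence, if $\rho>0$, the sharp lower bound on the LAFTE is $\theta_L=\rho/\bar c(p)$.*

Appendix A contains the proof.

### 2.3 Confidence bounds

We observe $n$ independent draws from each of $p_0$ and $p_1$. Fix $\alpha\in(0,1/4]$. A statistic $\hat L$ is *valid* if $\mathbb P[\hat L\le\theta]\ge1-\alpha$ in every population.

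The *loss factor* of a class of populations is the infimum of all $\kappa>0$ for which some valid $\hat L$ satisfies
$$\mathbb P[\hat L\ge\theta_L/\kappa]\ge 1/2\quad\text{in every population of the class with }\rho\ge1/T .$$
We write $\kappa_{\rm all}$, $\kappa_{\rm de}$ and $\kappa_{\rm nm}$ for the loss factors of all populations, those satisfying double exclusion, and those without movers. The class only specifies where the bound must perform well. Validity is always required everywhere. Since $\theta_L$ is attained by a population with the same data,
$$1\le\kappa_{\rm nm}\le\kappa_{\rm de}\le\kappa_{\rm all}.$$

## 3 What no confidence bound can achieve

### 3.1 A relay of movers

Fix an integer $\ell\ge2$. Split $\{5,\dots,T\}$ into a block $Q$ of $\ell-2$ parts and a block $R$ of $T-\ell-2$ parts. Choose $\emptyset=Q_0\subsetneq\dots\subsetneq Q_{\ell-2}=Q$. Take $X_0,\dots,X_M\subseteq R$ such that
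$$X_j\subseteq X_i\ \Rightarrow\ j=i,\qquad X_j\subseteq X_i\cup X_{i+1}\ \Rightarrow\ j\in\{i,i+1\}.\tag{1}$$
Let $e_i=3$ for even $i$ and $e_i=4$ for odd $i$. The *relay* consists of the histories
$$\begin{aligned}
a_i&=\{2\}\cup X_i, && 1\le i\le M,\\
s_{i,k}&=a_i\cup\{e_i\}\cup Q_{k-1}, && 1\le i\le M,\ 1\le k<\ell,\\
b_i&=\{1,2,e_i\}\cup X_i\cup X_{i+1}\cup Q, && 0\le i<M.
\end{aligned}$$
Arm 0 puts mass $w$ on each $a_i$ and each $s_{i,k}$. Arm 1 puts mass $w$ on each $s_{i,k}$ and each $b_i$. The extreme histories $(\emptyset,[T])$ have masses $(B+G/2,\,B-G/2)$ in arm 0 and $(B-G/2,\,B+G/2)$ in arm 1.

If $G=0$, these data have only one explanation. The instrument moves $a_i$ to $b_{i-1}$ and moves nobody else, so double exclusion holds. If $G=w$, a second explanation appears:
$$\emptyset\to b_0,\qquad a_i\to s_{i,1}\to\dots\to s_{i,\ell-1}\to b_i\quad(1\le i\le M),\tag{2}$$
where $b_M$ stands for $[T]$ and each arrow is a separate group of mass $w$. There are now about $\ell$ times as many compliers, so the LAFTE may be about $\ell$ times smaller.

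The relay can have $M\approx2^{T-\ell}$ links. Telling $G=0$ from $G=w\approx1/M$ then takes about $4^{T-\ell}$ observations. Spreading this discrepancy over nearly $2^T$ further histories multiplies the requirement by nearly $2^T$.

**Proposition 1 (Impossibility under double exclusion).** *There are absolute constants $A_1$ and $T_0$ with the following property. Let $T\ge T_0$, let $\ell$ be an integer with $2\le\ell\le T-A_1\log T$, and let $n\le 2^{3T-2\ell}/T^{A_1}$. For every valid $\hat L$ there is a population such that:*
1. *$\rho=\pi\in[1/\ell,\ 1/\ell+3/T^3]$;*
2. *every population with the same $p$ satisfies double exclusion and has $\theta=1$;*
3. *$\mathbb P[\hat L>1/\ell+4/T^3]\le\alpha+1/T$.*

Appendix B contains the proof. The LAFTE is point-identified and equals the Wald estimand, yet the confidence bound is stuck at about the intention to treat $\rho$.

### 3.2 Populations without movers

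Every complier in Proposition 1 is a mover. At the other extreme, a population without movers passes the tests in Propositions 2 and 3 of NO. Partial histories then have the same frequencies in both arms. They may nevertheless form long chains along which movers could be hidden, and ruling this out is also expensive.

**Proposition 2 (Impossibility without movers).** *There are absolute constants $A_1$ and $T_0$ with the following property. Let $T\ge T_0$, let $\ell$ be an integer with $2\le\ell\le T-A_1\log T$, and let $n\le2^{T-\ell}/T^{A_1}$. For every valid $\hat L$ there is a population without movers in which $\theta=1$, $\rho\ge1/T$, $\theta_L\ge1/(2+4/T)$, and $\mathbb P[\hat L>1/\ell]\le\alpha+4/T$.*

Appendix C contains the proof. All populations constructed for these two propositions have $Y(d)$ nondecreasing in $d$ for every individual. The impossibility therefore persists under the stronger response assumption of Manski (1997).

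## 4 What a confidence bound can achieve

### 4.1 Two approximation results

Let $\delta(p,p')=(\|p_0-p_0'\|_1+\|p_1-p_1'\|_1)/2$. The next lemma shows that the relay is close to the worst case.

**Lemma 2 (Stability of the complier share).** *If $p$ and $p'$ are the marginals of two couplings, then for every integer $1\le\ell\le T$,*
$$\bar c(p')\le\ell\,\bar c(p)+3T\,2^{T-\ell}\,\delta(p,p').$$

Appendix D contains the proof. Without movers, a short list of the bounds $U_H$ suffices.

**Lemma 3 (A short list of bounds).** *For $T\ge2$ and each integer $1\le\ell\le T$ there is a collection $\mathcal H_\ell$ of families, depending only on $T$ and $\ell$, with $\ln|\mathcal H_\ell|\le3T^22^{T-\ell}$. In every population without movers, $\min_{H\in\mathcal H_\ell}U_H\le\ell\,\bar c(p)$.*

Appendix E contains the proof.

### 4.2 The optimal loss factor

Let hats denote sample analogues, and set
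$$\eta=\sqrt{\ln(8/\alpha)/n},\qquad r=\sqrt{2^{T+1}/n}+\eta,\qquad\eta_\ell=\sqrt{\ln(8T|\mathcal H_\ell|/\alpha)/n}.$$
Let $\hat c$ be the smallest of
$$\begin{aligned}
\hat c_1&=\hat\Pi+T\eta,\\
\hat c_2&=\max\{c(\gamma):\gamma\text{ is a coupling with marginals }p',\ \delta(p',\hat p)\le r\},\\
\hat c_3&=\min_\ell\min_{H\in\mathcal H_\ell}\{\hat U_H+(T+1)\eta_\ell\},
\end{aligned}$$
where $\hat c_2=1$ if no such coupling exists. Define $\hat L^*=(\hat\rho-\eta)/\hat c$ if the numerator and denominator are both positive, and $\hat L^*=-1$ otherwise.

**Proposition 3 (An attainable bound).** *The bound $\hat L^*$ is valid. There are $A_2$ and $T_0$, depending only on $\alpha$, such that the following holds for $T\ge T_0$, $n\ge T^4$ and every population with $\rho\ge1/T$. With probability at least $1-\alpha$, $\hat L^*\ge\theta_L/\kappa$ for each of*
1. *$\kappa=T+A_2$;*
2. *$\kappa=\ell+A_2T^2\,2^{3T/2-\ell}/\sqrt n$, for $\ell=1,\dots,T$;*
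3. *$\kappa=\ell+A_2T^3\,2^{(T-\ell)/2}/\sqrt n$, for $\ell=1,\dots,T$, if there are no movers.*

Appendix F contains the proof. One statistic thus serves all classes and sample sizes. Our main results combine the three propositions. Write $\langle u\rangle=\min\{T,\max\{1,u\}\}$.

**Theorem 1 (Loss factor with unrestricted movers).** *Under Assumptions 1 and 2, there are $A$ and $T_0$, depending only on $\alpha$, such that for $T\ge T_0$ and $n\ge T^4$,*
$$\Big\langle\frac{3T-\log n}{2}\Big\rangle-A\log T\ \le\ \kappa_{\rm de}\ \le\ \kappa_{\rm all}\ \le\ \Big\langle\frac{3T-\log n}{2}\Big\rangle+A\log T.$$
*Moreover, $\kappa_{\rm de}\ge3/2$ if $n\le8^T/T^A$, and $\kappa_{\rm all}\le1+1/T$ if $n\ge T^A8^T$.*

**Theorem 2 (Loss factor without movers).** *Under the same conditions,*
$$\tfrac12\langle T-\log n\rangle-A\log T\ \le\ \kappa_{\rm nm}\ \le\ \langle T-\log n\rangle+A\log T.$$
*Moreover, $\kappa_{\rm nm}\ge3/2$ if $n\le2^T/T^A$, and $\kappa_{\rm nm}\le1+1/T$ if $n\ge T^A2^T$.*

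Appendix G proves both theorems. Between $2^T$ and $8^T$ observations, lowering the loss factor in Theorem 1 by one requires, on average, quadrupling the sample.

## 5 An illustration with 24 parts

The Medicaid application of NO follows 24,646 individuals for two years. We construct a hypothetical experiment of that size, with equal arms and monthly enrollment, so that $T=24$.

Take the relay with $\ell=4$, which leaves 18 parts in $R$. Group these into nine pairs. List all nine-bit strings so that consecutive strings differ in one bit, and let $X_i$ pick one part from each pair according to the $i$-th string. Then (1) holds with $M=511$. Set $w=0.2/511$, $B=0.1$ and $Y=D_1$.

With $G=0$, both the first stage and the reduced form equal $0.2$. By Step 3 of Appendix B with $N=0$, the distribution of the data implies double exclusion and $\theta=1$. With $G=w$, the coupling (2) gives a population with
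$$\theta=(0.2+w)/(0.8+w)<0.251.$$

The chi-squared divergence of the second distribution from the first is $5w^2$ per observation. The Kullback–Leibler divergence between the samples is therefore at most $24{,}646\cdot5w^2<0.019$. By Pinsker's inequality, their total variation distance is below $0.1$.

Hence, in a population whose LAFTE is identified and equal to one, every valid 95% lower confidence bound exceeds $0.251$ with probability at most $0.15$.

## 6 Conclusion

Double exclusion has statistical value even where it has no identifying value. With many treatment parts, replacing it by evidence can cost the cube of the number of histories in observations. For smaller samples, we have found the best attainable loss factor up to a logarithmic term.

We leave open the factor of two in Theorem 2 and the exact polynomial factors. Our results also do not cover upper bounds on the LAFTE, or programs whose rules allow only a few histories.

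## A Proof of Lemma 1

The two cells $(D(z),Y(D(z)))$, $z=0,1$, form a coupling with marginals $p$ and $c=\mathbb P[C]$. Also,
$$\rho=\mathbb E[Y(D(1))-Y(D(0))|C]\,\mathbb P[C].$$
Hence $\rho\le\mathbb P[C]\le\bar c(p)$, and Assumption 2 gives $\theta\ge\rho/\mathbb P[C]$.

For $d\subseteq d'$ we have $1\{d\ne d'\}\le h_H(d')-h_H(d)+1\{d\notin H\}$. Integrating against any coupling with marginals $p$ gives $\bar c(p)\le U_H$.

Given $\gamma$, draw $((d,y),(d',y'))$ from it, independently of $Z$. Set $D(0)=d$ and $D(1)=d'$. Set $Y(f)=y'$ if $d'\subseteq f$, and $Y(f)=y$ otherwise. This reproduces $\gamma$. Every complier has $Y([T])=Y(D(1))$ and $Y(\emptyset)=Y(D(0))$, so Assumption 2 holds and $\theta=\rho/c(\gamma)$. If $y\le y'$, then $Y(f)$ is nondecreasing in $f$. ∎

## B Proof of Proposition 1

The observed outcome is $Y=D_1$ throughout, so $\rho=\pi$ and it suffices to describe histories. We take $A_1$ and $T_0$ large enough.

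**Step 1: a long relay.** Let $q=\lceil32\log T\rceil$ and $m=|R|-q$, and identify $m$ parts of $R$ with $\{1,\dots,m\}$. List their subsets $V_0,\dots,V_M$, with $M=2^m-1$, so that consecutive sets differ in one element. Following Graham and Sloane (1980), give $V$ the color
$$\chi(V)=\Big(|V|,\ \sum_{t\in V}t\bmod m\Big).$$
There are at most $T^2$ colors.

Assign to each color a subset $F(\chi)$ of the other $q$ parts, such that $F(\chi)\not\subseteq F(\chi')\cup F(\chi'')$ whenever $\chi\notin\{\chi',\chi''\}$. This is a superimposed code (Kautz and Singleton, 1964). It exists because independent uniform subsets fail with probability at most $T^6(7/8)^q<1$.

Put $X_i=V_i\cup F(\chi(V_i))$. If $X_j\subseteq X_i$, the colors agree, so $j=i$. Suppose $X_j\subseteq X_i\cup X_{i+1}$, and write $\{V_i,V_{i+1}\}=\{V,V\setminus\{t\}\}$. Then $V_j\subseteq V$, and $V_j$ has the color of $V$ or of $V\setminus\{t\}$. In the first case $V_j=V$. In the second, $V_j=V\setminus\{t'\}$ with $t'\equiv t \pmod m$, so $t'=t$. Thus (1) holds, with
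$$M\ge2^{T-\ell}/(16T^{32})\ge2T^5.$$

**Step 2: the distributions.** Choose $2N$ distinct subsets $O_{j,\sigma}$ of $\{5,\dots,T\}$ of equal size, indexed by $j\le N$ and $\sigma=\pm1$. The middle layer allows $N\ge2^T/(64T)$. Put
$$u_{j,\sigma}=\{3,4\}\cup O_{j,\sigma},\qquad v_{j,\sigma}=u_{j,\sigma}\cup\{1\}.$$
These are incomparable with all relay histories, which contain part 2 and never contain both 3 and 4. Set
$$B=T^{-3},\qquad w=\frac{1-4B}{\ell M},\qquad\mu=\frac BN,\qquad\varepsilon=\frac{4Tw}B.$$
Then $\varepsilon T\le1$.

For $J\in\{-T,\dots,T\}^N$ and $0\le G\le B$, define $p(J,G)$ by adding the following masses to those of Section 3.1. Arm 0 has $\mu(1+\sigma\varepsilon J_j)$ on $u_{j,\sigma}$, and arm 1 has $\mu$ on $v_{j,\sigma}$. Each arm has total mass one, and
$$\rho=\pi=Mw+2B+G\in[1/\ell,\ 1/\ell+3B].$$

Let $\Gamma(J)=\mu\varepsilon\sum_j|J_j|\le B$. Move as much mass as possible from each $u_{j,\sigma}$ to $v_{j,\sigma}$. Send the excess to $[T]$, and fill the shortfall from $\emptyset$. The excess and the shortfall each total $\Gamma(J)$.

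If $G=\Gamma(J)$, the moves $a_i\to b_{i-1}$ complete a coupling, with all other mass staying in place.

If $G\ge\Gamma(J)+w$, we can instead use the moves (2) and send $G-\Gamma(J)-w$ from $\emptyset$ to $[T]$. This coupling has $c\ge\ell Mw=1-4B$, while $\rho\le(1-4B)/\ell+3B$. By Lemma 1, $p(J,G)$ is then generated by a population with
$$\theta\le1/\ell+4B.\tag{3}$$

**Step 3: $G=\Gamma(J)$ forces double exclusion.** Define
$$\varphi(\emptyset)=0,\quad\varphi(a_i)=i,\quad\varphi(s_{i,k})=i+k/\ell,\quad\varphi(b_i)=i+1\ \ (i<M),\quad\varphi([T])=M+1.$$
Let $\varphi(u_{j,\sigma})=\varphi(v_{j,\sigma})$ equal $M+1$ if $\sigma J_j>0$, and $0$ otherwise. Then
$$\Delta\mathbb E[\varphi(D)|Z]=(M+1)(G-\Gamma(J))=0.$$

Consider a strict inclusion of a history occurring in arm 0 in a history occurring in arm 1. By (1), it starts at $\emptyset$, ends at $[T]$, or is one of
$$a_i\subset s_{i,k},\quad s_{i,k}\subset s_{i,k'}\ (k<k'),\quad a_i\subset b_{i-1},\quad a_i\subset b_i,\quad s_{i,k}\subset b_i,\quad u_{j,\sigma}\subset v_{j,\sigma}.$$
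The inclusion $s_{i,k}\subset b_{i-1}$ fails because $e_i\ne e_{i-1}$.

Along every such inclusion $\varphi$ is nondecreasing, and it increases strictly unless part 1 is added. Since its mean does not change, every complier adds part 1 in every population generating $p(J,\Gamma(J))$. So $\mathbb P[C]=\pi=\rho$, and $\theta=1$ by Lemma 1. This gives claims 1 and 2 for every $J$.

**Step 4: two priors.** Let $\nu_{\rm odd}$ and $\nu_{\rm even}$ put mass $2\cdot4^{-T}\binom{2T}{T+j}$ on the odd and the even integers $j\in[-T,T]$, respectively. Let $\nabla^2$ denote the central second difference, so that
$$\sum_j(-1)^j\binom{2T}{T+j}f(j)=(-\nabla^2)^Tf(0).$$
This vanishes for polynomials of degree below $2T$. Hence both priors are probability distributions, and their first $2T-1$ moments agree. Since $\nabla^2|j|=2\cdot1\{j=0\}$,
$$\mathbb E_{\rm odd}|J_1|-\mathbb E_{\rm even}|J_1|=4^{1-T}\binom{2T-2}{T-1}\ge\frac1{2T}.$$

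Draw the $J_j$ independently, and put $g=\mathbb E_{\rm odd}\Gamma(J)$. Then $\mathbb E_{\rm even}\Gamma(J)\le g-2w$. Under either prior, $\operatorname{Var}\Gamma(J)\le N(\mu\varepsilon T)^2$. Chebyshev's inequality gives
$$\mathbb P_{\rm even}[\Gamma(J)>g-w]\le16T^4/N.\tag{4}$$

**Step 5: indistinguishability.** Consider three mixture distributions of the sample:

- $P_a$ draws $J$ from $\nu_{\rm odd}$ and samples from $p(J,\Gamma(J))$.
- $P_b$ draws $J$ from $\nu_{\rm odd}$ and samples from $p(J,g)$.
- $P_c$ draws $J$ from $\nu_{\rm even}$ and samples from $p(J,g)$.

The restriction on $n$ and the bounds on $M$ and $N$ give
$$\lambda:=2n\mu(\varepsilon T)^2=32nT^7w^2/N\le T^{-2}.$$

Given $J$, the first two differ only at $\emptyset$ and $[T]$, with chi-squared divergence at most $(\Gamma(J)-g)^2/B$ per observation. The expected Kullback–Leibler divergence of the samples is at most $2nN(\mu\varepsilon T)^2/B=\lambda$. By convexity and Pinsker's inequality,
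$$\mathrm{TV}(P_a,P_b)\le\sqrt{\lambda/2}.$$

To compare $P_b$ and $P_c$, condition on everything in the sample except the signs $\sigma$ of the observed $u_{j,\sigma}$. The conditioning variables have a distribution that does not depend on $J$. Given them, the sign vectors are independent across $j$. If index $j$ is observed $k$ times in arm 0, its signs have density
$$\mathbb E\prod_{i\le k}(1+\varepsilon J_j\sigma_i)=\sum_{S\subseteq\{1,\dots,k\}}\varepsilon^{|S|}\,\mathbb E[J_j^{|S|}]\prod_{i\in S}\sigma_i$$
relative to the uniform distribution. The products are orthonormal, and the terms with $|S|<2T$ agree under the two priors. By Cauchy–Schwarz, the total variation distance for index $j$ is at most
$$\Big(\sum_{i\ge2T}\binom ki(\varepsilon T)^{2i}\Big)^{1/2}.$$
Since $k$ is binomial with parameters $n$ and $2\mu$, we have $\mathbb E\binom ki\le(2n\mu)^i$. Jensen's inequality and a sum over $j$ give
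$$\mathrm{TV}(P_b,P_c)\le2N\lambda^T\le2(2/T^2)^T.$$

By validity, (3) and (4), $P_c[\hat L>1/\ell+4B]\le\alpha+16T^4/N$. Hence $P_a[\hat L>1/\ell+4B]\le\alpha+1/T$ for large $T$. Some $J$ does no better than this average, which proves claim 3. ∎

## C Proof of Proposition 2

Again $Y=D_1$, and $A_1$ and $T_0$ are large enough.

**Step 1: two priors.** Let $K=T^4$, and take the nodes $0,1,K$ and $z_j=K^2j^2$ for $1\le j\le T$. Nodes at squares are adapted from Špalek (2008). The largest node is $\Lambda=T^{10}$.

Give node $z$ the weight $\omega(z)=1/\prod_{z'\ne z}|z-z'|$. Let $\nu_0$ be proportional to $\omega$ on the first, third, … nodes in increasing order, and $\nu_1$ on the second, fourth, … nodes. The divided difference on these $T+3$ nodes annihilates polynomials of degree at most $T+1$. So the two priors have the same normalizing constant and the same first $T+1$ moments.

We have $\omega(1)\ge1/(K^{2T+1}T!^2)$. Also $(z_j-1)(z_j-K)\ge z_j^2/2$, and
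$$\prod_{i\le T,\,i\ne j}|j^2-i^2|=\frac{(T-j)!\,(T+j)!}{2j^2}\ge\frac{T!^2}{2j^2}.$$
Together these give $z_j\omega(z_j)/\omega(1)\le4/(Kj^2)$. The common mean is therefore at most $1+7/K$. A draw $W$ from $\nu_1$ is at least one. A draw from $\nu_0$ is zero or at least $K$, so $\nu_0(W>0)\le2/K$.

**Step 2: the distributions.** We use unrelated chains, as in Griggs et al. (1984). Reserve a block of $\ell-1$ parts, and let $Q_k$ consist of its first $k$ parts. Let $O_1,\dots,O_N$ be the middle layer of subsets of the other parts, so $N\ge2^{T-\ell}/T$. For $1\le k<\ell$, put $s_{j,k}=O_j\cup Q_k$. Histories with different $j$ are incomparable.

Give $s_{j,k}$ weight $W_{j,k}$ in both arms, with the $W_{j,k}$ drawn independently from one of the priors. Give weight $N$ to $\emptyset$ in arm 0 and to $[T]$ in arm 1. Normalize the weights. The result is generated by a population without movers, with $\theta=1$ and
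$$\rho=\pi=N\Big/\Big(N+\sum W_{j,k}\Big).$$

Under $\nu_1$ we can instead move one unit of weight along each arrow of $\emptyset\to s_{j,1}\to\dots\to s_{j,\ell-1}\to[T]$, for every $j$. Then $c=\ell\pi$, so the same data are generated by a population with $\theta=1/\ell$.

Under $\nu_0$, let $H$ consist of $\emptyset$, $[T]$, and each $s_{j,k}$ that is the only history of positive weight in its chain. Then $h_H([T])\le2$. The weight outside $H$ has mean at most $4N\ell^2/K\le4N/T^2$, so it is at most $4N/T$ with probability at least $1-1/T$. In that event Lemma 1 gives $\bar c\le\pi(2+4/T)$.

The sum $\sum W_{j,k}$ has mean at most $N(T-2)$ and variance at most $2NT\Lambda$. By Chebyshev's inequality, $\rho\ge1/T$ with probability at least $1-1/T$. Thus both $\rho\ge1/T$ and $\theta_L\ge1/(2+4/T)$ hold with probability at least $1-2/T$.

**Step 3: indistinguishability.** Let $n'=\max\{n,T\}$. In each arm, draw independent Poisson counts whose means are $4n'/N$ times the weights. Each total has mean at least $4n'$. By Chebyshev's inequality, both totals reach $n$ with probability at least $1-1/T$. A random subsample of size $n$ per arm then has the distribution of our data.

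The combined count of $s_{j,k}$ is Poisson with mean $8n'W_{j,k}/N$, and its split between the arms does not depend on $W_{j,k}$. It can be generated by drawing a Poisson number $V$ with mean $8n'\Lambda/N\le1/4$, and keeping each of the $V$ points with probability $W_{j,k}/\Lambda$. Given $V\le T$, its distribution depends only on the first $T$ moments of the prior. Moreover, $\mathbb P[V>T]\le4^{-T}$.

Summing over at most $2^T$ histories, the two mixture distributions of our data are within $2^{-T}+2/T\le3/T$ in total variation. Validity gives $\mathbb P[\hat L>1/\ell]\le\alpha$ under the $\nu_1$ mixture, so this probability is at most $\alpha+3/T$ under the $\nu_0$ mixture. Some realization with the two properties of Step 2 therefore has
$$\mathbb P[\hat L>1/\ell]\le\frac{\alpha+3/T}{1-2/T}\le\alpha+\frac4T.\qquad∎$$

## D Proof of Lemma 2

Let $\gamma$ and $\gamma'$ attain $\bar c(p)$ and $\bar c(p')$. Form a directed graph with a left and a right copy of each cell. For each $x\preceq x'$, a *forward* arc leads from left $x$ to right $x'$. If $\gamma(x,x')>0$, a *backward* arc leads in the opposite direction.

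Call an arc *strict* if $x\prec x'$. Give strict forward arcs gain $1$, strict backward arcs gain $-1$, and other arcs gain $0$. Every directed cycle has nonpositive gain, since pushing a small mass around it would otherwise improve $\gamma$ without changing its marginals.

Put flow $(\gamma'-\gamma)_+$ on the forward arcs and $(\gamma-\gamma')_+$ on the backward arcs. The total gain is $\bar c(p')-\bar c(p)$. The net outflow is $p_0'(x)-p_0(x)$ at left $x$, and $p_1(x)-p_1'(x)$ at right $x$. By flow decomposition (Ahuja et al., 1993), this flow is a nonnegative combination of cycles and simple paths, in which the path weights sum to $\delta(p,p')$.

We claim that a path with $b$ strict backward arcs has gain at most
$$(\ell-1)b+3T\,2^{T-\ell}.\tag{5}$$
The total flow on strict backward arcs is at most $c(\gamma)=\bar c(p)$. Summing (5) over the paths therefore proves the lemma.

To prove (5), delete a backward arc at either end of the path, if there is one. This does not lower the gain, and an empty path satisfies (5). Cut the remaining path at its strict backward arcs into at most $b+1$ *runs*. Run $u$ leads from left $x_u$ to right $x_u'$ and has $k_u$ strict forward arcs. Cells are nondecreasing along a run. So the histories $d_u\subseteq d_u'$ of its endpoints satisfy $k_u\le|d_u'|-|d_u|\le T$. The gain of the path is $1+\sum_u(k_u-1)$.

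Call a run *long* if $k_u>\ell$. Let $u_1$ be the first long run, and let $v_1\ge u_1$ be the last index with $x_{v_1}\prec x'_{u_1}$. Let $u_2$ be the first long run after $v_1$, define $v_2$ in the same way, and continue until no long run remains.

If $v_i>u_i$, the section of the path from right $x'_{u_i}$ to left $x_{v_i}$ closes into a cycle through the strict forward arc from $x_{v_i}$ to $x'_{u_i}$. The gain of this cycle is
$$\sum_{u_i<u<v_i}(k_u-1)\le0.$$

Next consider the sets $I_i=\{d:d_{u_i}\subseteq d\subsetneq d'_{u_i}\}$. Each has at least $2^\ell$ members. They are disjoint, because a common member of $I_i$ and $I_j$ with $i<j$ would give $x_{u_j}\prec x'_{u_i}$, although $u_j>v_i$. Hence there are at most $2^{T-\ell}$ indices $i$.

The runs $u_i$ and $v_i$ contribute at most $T-1$ each to $\sum_u(k_u-1)$. The runs between them contribute at most zero in total. Every other run contributes at most $\ell-1$. The gain is thus at most
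$$1+(\ell-1)(b+1)+2(T-1)2^{T-\ell},$$
which implies (5). ∎

## E Proof of Lemma 3

**Step 1: covering an antichain.** For an antichain $S$, let $S^\uparrow$ be the family of histories that contain a member of $S$. Define
$$K_\ell(S)=S\cup\{d\notin S^\uparrow:\text{ every }d'\supseteq d\text{ with }|d'|=|d|+\ell-1\text{ lies in }S^\uparrow\}.$$
The second family contains no chain of size $\ell$, since the top of such a chain would lie in $S^\uparrow$. So chains in $K_\ell(S)$ have at most $\ell$ members.

Every antichain $\mathcal A$ lies in $K_\ell(S)$ for some $S\subseteq\mathcal A$ with $|S|\le2^{T-\ell+1}$. To see this, start from the empty family $S$. While some $d\in\mathcal A$ is outside $K_\ell(S)$, we have $d\notin S^\uparrow$, because $\mathcal A$ is an antichain. So there is $d'\supseteq d$ outside $S^\uparrow$ with $|d'|=|d|+\ell-1$. Record the interval $\{f:d\subseteq f\subseteq d'\}$ and add $d$ to $S$.

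Each recorded interval lies in $S^\uparrow$ at all later steps, and is disjoint from $S^\uparrow$ when it is recorded. The intervals are therefore disjoint. Each has $2^{\ell-1}$ members, which bounds $|S|$.

Let $\mathcal H_\ell$ consist of the families
$$\{\emptyset,[T]\}\cup K_\ell(S_1)\cup\dots\cup K_\ell(S_k),$$
where $0\le k<T$ and each $S_i$ is an antichain with at most $2^{T-\ell+1}$ members. There are at most $T(2^T+1)^{T2^{T-\ell+1}}$ of them, which gives the stated size.

**Step 2: duality.** By linear programming duality,
$$\bar c(p)=\min\Big\{\sum_xp_1(x)g(x)-\sum_xp_0(x)f(x):\ g(x')-f(x)\ge1\{x\prec x'\}\text{ for all }x\preceq x'\Big\}.$$
The constraint matrix is a signed incidence matrix of a bipartite graph. It is totally unimodular, so there is an integer minimizer $(f,g)$ (Schrijver, 1986).

Call a cell partial if its history is neither $\emptyset$ nor $[T]$. Let $\mathcal Z$ be the set of partial cells with $g=f$, and let $k<T$ be the size of its largest $\prec$-chain. Let $\xi$ be the mass in arm 0 of the partial cells outside $\mathcal Z$.

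Evaluate the objective by integrating $g(x')-f(x)$ over the population without movers. A complier contributes at least $k+1$, by telescoping along the chain. A noncomplier in a partial cell outside $\mathcal Z$ contributes at least one. Everyone else contributes at least zero. Thus
$$\bar c(p)\ge\pi(k+1)+\xi.$$

The histories occurring in $\mathcal Z$ form $k$ antichains, obtained by repeatedly removing minimal members. By Step 1, they lie in some $H\in\mathcal H_\ell$ with $h_H([T])\le1+k\ell$. Without movers, $\Delta\mathbb E[h_H(D)|Z]=\pi\,h_H([T])$. Hence
$$U_H\le\pi(1+k\ell)+\xi\le\ell\,\bar c(p).\qquad∎$$

## F Proof of Proposition 3

By Hoeffding's inequality, each of the following three statements fails with probability at most $\alpha/4$:
$$|\hat\rho-\rho|\le\eta,\qquad|\hat\Pi-\Pi|\le T\eta,\qquad|\hat U_H-U_H|\le(T+1)\eta_\ell\ \text{ for all }\ell\text{ and }H\in\mathcal H_\ell.$$
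Also $\mathbb E\,\delta(\hat p,p)\le\sqrt{2^{T+1}/n}$, and one observation changes $\delta(\hat p,p)$ by at most $1/n$. McDiarmid's inequality gives $\delta(\hat p,p)\le r$ except with probability $\alpha/8$.

On the intersection of these events, $\hat c\ge\bar c(p)$ and $\hat\rho-\eta\le\rho$. So either $\hat L^*=-1$, or $\rho>0$ and $\hat L^*\le\theta_L$. This proves validity.

Now let $\rho\ge1/T$, so that $\bar c=\bar c(p)\ge1/T$. On the same event, the inequality $\Pi\le T\bar c$ and Lemmas 2 and 3 give, respectively,
$$\frac{\hat c_1}{\bar c}\le T+2T^2\eta,\qquad\frac{\hat c_2}{\bar c}\le\ell+6T^22^{T-\ell}r,\qquad\frac{\hat c_3}{\bar c}\le\ell+2T(T+1)\eta_\ell.$$
The last inequality applies to populations without movers.

Finally, $\hat\rho-\eta\ge\rho(1-2T\eta)$, where $T\eta\le1/4$ for $n\ge T^4$ and large $T$. Substituting
$$\eta=O(n^{-1/2}),\qquad r=O(2^{T/2}n^{-1/2}),\qquad\eta_\ell=O(T2^{(T-\ell)/2}n^{-1/2})$$
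gives the three claims. ∎

## G Proof of Theorems 1 and 2

For Theorem 1, put $k=(3T-\log n)/2$. Take $\ell=\max\{1,\lceil k+2\log T\rceil\}$. If $\ell\le T$, claim 2 of Proposition 3 gives $\kappa_{\rm all}\le\ell+A_2$. Otherwise $k>T-2\log T$, and claim 1 applies. This proves the upper bound.

For the lower bound, take $\ell=\lfloor\min\{k,T\}-A_1\log T\rfloor$. If $\ell\ge2$, Proposition 1 applies. Since $\alpha+1/T<1/2$, it gives
$$\kappa_{\rm de}\ge(1/\ell+4/T^3)^{-1}\ge\ell-4/T.$$
If $\ell<2$, use $\kappa_{\rm de}\ge1$. The two threshold statements follow from $\ell=2$ in Proposition 1 and $\ell=1$ in Proposition 3.

For Theorem 2, put $k=T-\log n$. The upper bound follows in the same way from claims 1 and 3 of Proposition 3, with $\ell=\max\{1,\lceil k+6\log T\rceil\}$. For the lower bound, take $\ell=\lfloor k-A_1\log T\rfloor$. If $\ell\ge2$, Proposition 2 gives
$$\kappa_{\rm nm}\ge\ell/(2+4/T)\ge\ell/2-1.$$
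Otherwise use $\kappa_{\rm nm}\ge1$. The threshold statements follow from $\ell=4$ in Proposition 2 and $\ell=1$ in Proposition 3. ∎
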